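# Bounded-Coefficient Cuts and Nearly Complete Enumeration on Hard Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hunsaker and Tovey proved that Chvátal's random knapsack instances with $n$ items need $2^{n/30}$ nodes when one branches on variables and adds all simple lifted cover inequalities. We show that, with probability going to 1, the number needed is $2^n/n^{O(1)}$, which is within a polynomial factor of complete enumeration. More generally, suppose that each node receives every locally valid inequality with integer coefficients of absolute value at most $W\le 2^n$. Then the smallest tree that branches on variables has $2^{n-o(n)}/W$ nodes. If $W=2^{o(n)}$, such a tree needs $2^{n-o(n)}$ nodes even after all split cuts of rank $o(n)$, with arbitrary coefficients, are added as well.

---

The knapsack problem has supplied hard instances for branch-and-bound since the work of Jeroslow [12]. Chvátal [3] showed that hardness is typical: almost every instance in a natural random class needs $2^{n/10}$ nodes. Tural [17] extended this conclusion to other capacities, and Kolpakov and Posypkin [13] studied worst-case tree sizes. None of these results allows cutting planes.

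Worst-case bounds in the presence of cuts were obtained by Gu, Nemhauser, and Savelsbergh [9] for simple lifted cover inequalities, and by Dash [6] for several general families of cuts. Dey, Dubey, and Molinaro [7] and Gläser and Pfetsch [8] treat branching on general disjunctions, for other integer programs. The work closest to ours is that of Hunsaker and Tovey [11], who proved that Chvátal's instances still need $2^{n/30}$ nodes after all simple lifted cover inequalities are added.

These bounds leave the true exponent open. For example, they allow branch-and-cut to be far faster on Chvátal's instances than the $2^{n/2}$ algorithm of Horowitz and Sahni [10]. In this paper we determine the exponent for branching on variables. It equals 1 for simple lifted covers, and for every other family of cuts with coefficients of size $2^{o(n)}$. Larger coefficients do help, and we find the rate: up to lower-order factors, coefficients of size $W$ divide the number of nodes by $W$.

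Several of our tools are borrowed. Fourier estimates for random subset sums are standard; see Borgs, Chayes, and Pittel [2]. Lemma 6(a) is usually credited to Odlyzko [14]. Lemma 10 uses decoupling and Gaussian comparison as in Rudelson and Vershynin [16], and Lemma 12 contains a classical argument of Vinogradov. Our treatment of split cuts protects a nested family of fractional points, in the manner of Chvátal, Cook, and Hartmann [4]. From Rothvoß and Sanità [15] it takes the use of Diophantine approximation and the idea of filling a knapsack from a reserved set of items.

## 1 Statement of the results

Chvátal's instances are

$$\max\ \{\,ax \;:\; ax\le r,\ x\in\{0,1\}^n\,\},\qquad r=\Big\lfloor \tfrac12\sum_{i=1}^n a_i\Big\rfloor, \tag{1}$$

where the weights $a_i$ are independent and uniform on $\{1,\dots,B\}$, and $B=\lfloor 10^{n/2}\rfloor$. We write $ax$ for the inner product and $\mathrm{opt}$ for the optimal value. For an index set $J$, the restriction of $a$ to $J$ is $a_J$, and $A_J=\sum_{i\in J}a_i$. The function $\log$ has base 2, and $n$ is always assumed large.

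**Theorem 1 (Chvátal [3]; Hunsaker and Tovey [11])** *With probability going to 1, branching on variables needs at least $2^{n/10}$ nodes to solve (1). It needs at least $2^{n/30}$ nodes when all simple lifted cover inequalities are present.*

A *node* fixes some variables to 0 or 1. We describe it by its set $J$ of free variables and its residual capacity $b$. Its feasible set is $S=\{x\in\{0,1\}^J: a_Jx\le b\}$.

Recall that the *split closure* [5] of a polytope $P$ is the intersection, over all integer vectors $p$ and integers $p_0$, of the sets

$$\operatorname{conv}\big(\{x\in P: px\le p_0\}\cup\{x\in P: px\ge p_0+1\}\big).$$

**Definition 2** *Let $W\ge1$ and $k\ge0$ be integers. A $W$-cut at a node is an inequality $cx\le d$ that is valid for $S$, where $c\in\mathbb Z^J$ and $\|c\|_\infty\le W$. Let $P_{W,0}$ be the set of $x\in[0,1]^J$ that satisfy $a_Jx\le b$ and all $W$-cuts. Let $P_{W,k}$ be its $k$th split closure.*

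*We denote by $N(W,k)$ the least number of nodes in a tree that branches on variables and in which, at every leaf, either $P_{W,k}$ is empty or the bound it gives on the objective of (1) is less than $\mathrm{opt}+1$.*

This definition gives the algorithm the optimal value, the best choice of branching variables, and separation at no cost. Cuts may be local, and their number is unlimited.

The relaxation $P_{W,k}$ can only shrink as variables are fixed, so it accounts for cuts inherited from ancestors. In particular, it accounts for any $k$ rounds of split cuts distributed along the path from the root. Split cuts include Chvátal–Gomory and lift-and-project cuts, and their coefficients are unrestricted.

Our main result is the following.

**Theorem 3** *There is an absolute constant $C$ such that, with probability going to 1, an instance of (1) satisfies*

$$\frac{2^n}{W}\cdot 2^{-C(\log nW)^{7/8}(\log n)^{1/8}}\ \le\ N(W,0)\ \le\ n^7\Big(1+\frac{2^n}{W}\Big)$$

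*for all $W\ge1$ simultaneously. In particular, $N(W,0)=2^{n-o(n)}/W$ uniformly for $W\le 2^n$.*

The coefficients of a simple lifted cover inequality lie between 0 and $n$ (see [11, Section 1]). Taking $W=n$ therefore gives the following improvement of Theorem 1.

**Corollary 4** *With probability going to 1, every algorithm that branches on variables needs $2^n/n^{O(1)}$ nodes to solve (1), even if all simple lifted cover inequalities of every subproblem are present. The same holds for any family of valid inequalities with polynomially bounded integer coefficients.*

No tree has more than $2^{n+1}$ nodes, so the corollary is optimal up to the polynomial factor. Our second theorem admits cuts with unbounded coefficients.

**Theorem 5** *For every $\epsilon>0$ there is a $\delta>0$ such that, with probability going to 1, $N(W,k)\ge 2^{(1-\epsilon)n}$ for all $W\le 2^{\delta n}$ and $k\le\delta n$.*

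Both restrictions are necessary. For $W$ this follows from Theorem 3. For $k\le n$, note that $k$ rounds of split cuts produce the integer hull of a node with $k$ free variables [1], so $N(W,k)\le 2^{n-k+1}$. Thus the exponent is 1 exactly when $\log W=o(n)$ and $k=o(n)$.

The lower bounds also hold for Chvátal's recursive algorithms, which may discard a node dominated by another node with the same fixed variables. In (1) the objective equals the weight, so dominance requires two different subsets of equal weight. Property 1 below excludes this.

Section 2 lists the properties of the weights that we need, and Section 3 proves that they hold with probability going to 1. Section 4 derives Theorems 3 and 5 from them. Section 5 discusses what remains open.

## 2 Five properties of the random instances

For an integer $0\le\ell\le n$, put $\Delta_\ell=\lceil 2^{-\ell}B\rceil$, so that $2^{-\ell}\le\Delta_\ell/B\le 2^{1-\ell}$. A point $x\in\{0,1\}^n$ is *$\ell$-tight* if $0\le r-ax<\Delta_\ell$. The $\ell$-tight points of a node correspond to the set

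$$T_\ell=\{x\in\{0,1\}^J: 0\le b-a_Jx<\Delta_\ell\}.$$

We say that $c\in\mathbb Z^J$ *isolates* $T_\ell$ if

- (i) $|cx-cx'|\le |J|$ for all $x,x'\in T_\ell$, and
- (ii) whenever $x\in S$, $x'\in T_\ell$, and $cx=cx'$, we have $b-a_Jx<5\Delta_\ell$.

Let $K$ be a large absolute constant, to be chosen in Lemma 11. To each integer $w\ge\log n$ we associate

$$u=\big\lceil Kw^{7/8}(\log n)^{1/8}\big\rceil,\qquad \ell=w+3u,\qquad m=\ell+2u. \tag{2}$$

Theorem 3 rests on four properties.

1. The $2^n$ subset sums are distinct, and none equals $r$.

2. For every integer $0\le\ell\le n-3\log n$, the number of $\ell$-tight points is between $2^{n-\ell}/n$ and $n^22^{n-\ell}$.

3. For $1\le\ell\le n$, put $D_\ell=7\sqrt{\ell\log n}$. If $|J|\le\ell$, then any interval of $\Delta_\ell$ consecutive integers contains $a_Jx$ for at most $2^{D_\ell}$ points $x\in\{0,1\}^J$.

4. Let $w,u,\ell,m$ be as in (2), with $m\le n$. If a node has $m$ free variables and $|T_\ell|\ge 2^{2u}/n^2$, then no vector $c$ with $\|c\|_\infty\le 2m^22^w$ isolates $T_\ell$.

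Theorem 5 needs one more. Fix a constant $0<\gamma<1$ and put

$$\alpha=\gamma^2/200,\qquad \kappa=10^{-1/\alpha},\qquad Q=\lceil 2/\kappa\rceil!,\qquad \beta=\kappa/(400Q).$$

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer.

5. (a) At most $2\gamma n$ weights are less than $\gamma B$. For each divisor $g$ of $Q$, at most $2n/g$ weights are multiples of $g$. At least $Q$ weights are congruent to 1 modulo $Q$.

   (b) If $\lambda$ is real and more than $\alpha n$ indices satisfy $\langle\lambda a_i\rangle\le\beta$, then $\lambda$ is within $1/(12QB)$ of a multiple of $1/Q$.

## 3 The properties hold with probability going to 1

We begin with two elementary facts.

**Lemma 6** *(a) An affine subspace of dimension $d$ contains at most $2^d$ binary points.*

*(b) Let $v^1,\dots,v^d\in\mathbb Z^J$ be linearly independent and let $G\subset\mathbb Z$ be finite. The probability that $a_Jv^j\in G$ for all $j$ is at most $(|G|/B)^d$.*

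**Proof:** For (a), some $d$ coordinates determine a point of the subspace. For (b), choose $d$ coordinates on which the $v^j$ form a nonsingular matrix, and condition on the other weights. The $d$ values $a_Jv^j$ then determine the $d$ remaining weights. ■

**Lemma 7** *Properties 1 and 3 hold with probability going to 1.*

**Proof:** Two equal subset sums give a nonzero $v\in\{0,\pm1\}^n$ with $av=0$. This has probability at most $3^n/B$. A sum $ax=r$ gives $\sum_i(1-2x_i)a_i\in\{0,1\}$, and the probability that this happens for some $x$ is at most $2^{n+1}/B$. Both bounds go to 0 because $\sqrt{10}>3$.

For Property 3, let $d=\lceil3\sqrt{\ell\log n}\,\rceil$, so that $2d\le D_\ell$. We may assume $d<\ell$, since otherwise the claim is trivial.

Suppose that some $J$ with $|J|=\ell-d$ has $2^d$ subset sums in one interval. By Lemma 6(a), there are affinely independent binary points $x^0,\dots,x^d$ with $|a_J(x^j-x^0)|<\Delta_\ell$ for all $j$. By Lemma 6(b), the probability that such a set and points exist is at most

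$$n^{\ell}\,2^{(\ell-d)(d+1)}\,2^{(2-\ell)d}=n^\ell\,2^{\ell+d-d^2}\le n^{-6\ell}.$$

The sum over $\ell$ goes to 0. Outside these events, every set with $|J|\le\ell$ has at most $2^d\cdot2^d$ sums in an interval, as we see by fixing at most $d$ of its variables in all possible ways. ■

Next we set up a Fourier formula that will be used twice. Write $e(t)=\exp(2\pi it)$. Let $I$ be an index set and $1\le\Delta\le B$ an integer. For an integer $t$, let $h(t)$ be the fraction of points $x\in\{0,1\}^I$ with $0\le t-a_Ix<\Delta$. Then

$$h(t)=\int_{-1/2}^{1/2}\phi(\theta)\,e\big(\theta(A_I/2-t)\big)\prod_{i\in I}\cos(\pi\theta a_i)\,d\theta,\qquad \phi(\theta)=\sum_{j=0}^{\Delta-1}e(j\theta). \tag{3}$$

Note that $|\phi(\theta)|\le\min\{\Delta,1/(2|\theta|)\}$ and $\int|\phi|^2=\Delta$. Let $h_0(t)$ be the part of the integral with $|\theta|\le1/(12B)$, and let $h_1=h-h_0$.

**Lemma 8** *If $|t-A_I/2|\le B$, then $h_0(t)\ge\Delta/(24B\sqrt n)$.*

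**Proof:** By symmetry $h_0(t)$ is real. For $|\theta|\le1/(12B)$, each term $e(\theta(j+A_I/2-t))$ has real part at least $\cos(\pi/3)=1/2$, and every cosine in the product is positive. For $|\theta|\le1/(12B\sqrt n)$, the product is at least $1-\pi^2/288>1/2$. Integrating over this smaller interval gives the bound. ■

**Lemma 9** *Property 2 holds with probability going to 1.*

**Proof:** Fix $\ell$ and write $\Delta=\Delta_\ell$. It suffices to show that each of the two bounds fails with probability $O(n^{-2})$.

A point $x$ is $\ell$-tight exactly when $0\le\sum_i(1-2x_i)a_i<2\Delta$. The expected number of $\ell$-tight points is therefore at most $4\cdot2^{n-\ell}$. Markov's inequality gives the upper bound.

For the lower bound, apply (3) with $I=\{1,\dots,n-1\}$. We have $|r-A_I/2|\le B$. Given $a_I$, the capacity $r$ takes each value with probability at most $2/B$. Parseval's identity gives

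$$\mathrm E\,|h_1(r)|^2\le\frac2B\int_{1/(12B)<|\theta|\le1/2}|\phi(\theta)|^2\,\psi(\theta)^{n-1}\,d\theta,$$

where

$$\psi(\theta)=\mathrm E\cos^2(\pi\theta a_1)\le\frac12+\frac{|\sin\pi B\theta|}{2B|\sin\pi\theta|}.$$

For $1/(12B)<|\theta|\le n/B$, this is at most an absolute constant $\rho<1$. For $|\theta|>n/B$, it is at most $\frac12+\frac1{4n}$, so $\psi^{n-1}\le2^{2-n}$. Hence

$$\mathrm E\,|h_1(r)|^2\le 4n\rho^{n-1}(\Delta/B)^2+2^{3-n}\Delta/B .$$

The probability that $|h_1(r)|\ge\Delta/(48B\sqrt n)$ is thus $O(n^2\rho^{n-1}+n2^{\ell-n})=O(n^{-2})$. Outside this event, Lemma 8 shows that there are at least $2^{n-1}\Delta/(48B\sqrt n)\ge2^{n-\ell}/n$ points that are $\ell$-tight and have $x_n=0$. ■

Property 4 is the heart of the argument. A direct union bound over $c$ is too expensive. The next lemma shows that condition (i) leaves few choices for $c$.

**Lemma 10** *Let $3\le u\le|J_1|\le m\le n$, $M\ge1$, and $D\ge0$. Call a nonempty set $U\subseteq\{0,1\}^{J_1}$ spread if every assignment to $u$ coordinates agrees with at most $2^{D-u}|U|$ of its points.*

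*If $U$ is spread, then at most $(4nM)^s(7n)^m$ integer vectors $c$ satisfy both $\|c\|_\infty\le M$ and $|cx-cx'|\le m$ for all $x,x'\in U$. Here $s=1+144Dm^2/u^2$.*

**Proof:** Choose $x$ uniformly from $U$ and put $z=2x-\mathbf 1$. Let $L$ be the span of the eigenvectors of the covariance matrix of $z$ with eigenvalue at most $1/2$. We first prove that $\dim L\le s$.

Let $\Pi$ be the orthogonal projection onto the subspace of $L$ orthogonal to $\mathrm Ez$. Its rank $s'$ is at least $\dim L-1$, and $\mathrm E\,z^T\Pi z\le s'/2$. Since $z_i^2=1$, it follows that

$$-\sum_{i\ne j}\Pi_{ij}\,\mathrm E\,z_iz_j\ge s'/2 .$$

Choose disjoint sets $I,I'\subset J_1$ of size $\lfloor u/2\rfloor$ uniformly at random. A given pair $(i,j)$ with $i\ne j$ lies in $I\times I'$ with a probability $\nu\ge u^2/(9m^2)$. Let $H$ be the $I\times I'$ submatrix of $-\Pi$. Its singular values $\sigma_j$ are at most 1. Averaged over $I$ and $I'$, the quantity $\mathrm E\,z_I^THz_{I'}$ is at least $\nu s'/2$, and $\sum_j\sigma_j^2$ is at most $\nu s'$.

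Let $\xi,\xi'$ be independent uniform sign vectors. The inequality $\cosh t\le\exp(t^2/2)$ lets us replace each in turn by a standard Gaussian vector, which gives

$$\mathrm E\exp(\xi^TH\xi'/4)\le\prod_j(1-\sigma_j^2/16)^{-1/2}\le\exp\Big(\sum_j\sigma_j^2/16\Big).$$

Because $U$ is spread, the law of $(z_I,z_{I'})$ is at most $2^D$ times that of $(\xi,\xi')$. Jensen's inequality therefore gives

$$\tfrac14\,\mathrm E\,z_I^THz_{I'}\le D+\tfrac1{16}\sum_j\sigma_j^2 .$$

Averaging over $I$ and $I'$ yields $\nu s'/8\le D+\nu s'/16$. Thus $s'\le16D/\nu$, and $\dim L\le s$.

Now let $c$ be one of the vectors to be counted. The variance of $cz$ is at most $m^2$, so $c$ is within distance $2m$ of $L$. Round the projection of $c$ onto $L$ to integer coordinates in a fixed orthonormal basis of $L$. There are at most $(4nM)^s$ possible results, and $c$ is within distance $3m$ of its result. A ball of radius $3m$ contains at most $(7n)^m$ integer points. ■

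**Lemma 11** *If $K$ is large enough, Property 4 holds with probability going to 1.*

**Proof:** Fix $w$. Write $u_0=w^{7/8}(\log n)^{1/8}$, $\Delta=\Delta_\ell$, $D=D_\ell+2\log n$, and $M=2m^22^w$. Since $\log n\le u_0\le w$, we have $m=O(Kw)$ and $D=O(\sqrt{Kw\log n})$. Here and below the implied constants do not depend on $K$. For large $K$ it follows that

$$D\le u/2\qquad\text{and}\qquad u\ge K\log n. \tag{4}$$

Suppose that Property 3 holds, but some node $(J,b)$ and vector $c$ violate Property 4. Partition $J$ into $J_1$ and $J_2$, with $|J_1|=\ell+u$ and $|J_2|=u$. Write $c=(c^1,c^2)$ accordingly. For $y\in\{0,1\}^{J_2}$, let $T(y)=\{x:(x,y)\in T_\ell\}$.

Some $y^0$ has $|T(y^0)|\ge2^u/n^2$. Put $U=T(y^0)$. By Property 3, fixing $u$ coordinates leaves at most $2^{D_\ell}$ points of $U$, so $U$ is spread. By condition (i), $c^1$ is one of the vectors counted in Lemma 10.

Property 3 also gives $|T(y)|\le2^{u+D_\ell}$ for every $y$. So at least $2^{u-D}\ge2^{u/2}$ of the sets $T(y)$ are nonempty. By Lemma 6(a), there are $q=\lceil u/2\rceil$ vectors $y^1,\dots,y^q$ such that each $T(y^j)$ is nonempty and the differences $y^j-y^0$ are linearly independent.

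For each value $t$ taken by $c^1x$ on $\{0,1\}^{J_1}$, define

$$f(t)=\min\{a_{J_1}x: x\in\{0,1\}^{J_1},\ c^1x=t\}.$$

The set $F$ of values of $f$ has at most $mM+1\le3n^32^w$ elements.

For $0\le j\le q$, take $x'\in T(y^j)$ and let $x$ attain $f_j=f(c^1x')$. The point $(x,y^j)$ is feasible, since it weighs no more than $(x',y^j)$. The two points have the same value under $c$. Condition (ii) gives

$$0\le b-a_{J_2}y^j-f_j<5\Delta.$$

Subtracting the relation for $j=0$ eliminates $b$. We obtain

$$a_{J_2}(y^j-y^0)\in G\quad(1\le j\le q),\qquad G=\{f_0-f'+t: f'\in F,\ t\in\mathbb Z,\ |t|<5\Delta\}. \tag{8}$$

By (2) and (4), $|G|/B\le60n^32^{-3u}\le2^{-2u}$.

We now bound the probability that any such configuration exists. There are at most $n^m$ choices of $(J_1,J_2)$. Fix one and condition on $a_{J_1}$. The set $U$ consists of all points whose weight lies in some interval, so there are at most $4^m$ choices for it. For each spread $U$, Lemma 10 bounds the choices of $c^1$. There are then at most $3n^32^w$ choices of $f_0$ and $2^{u(q+1)}$ choices of $y^0,\dots,y^q$.

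These choices determine $G$, and none of the lists depends on $a_{J_2}$. By Lemma 6(b), the memberships in (8) then hold with probability at most $2^{-2uq}$. The total probability is at most

$$n^m\,4^m\,(4nM)^s(7n)^m\,3n^32^w\,2^{u(q+1)-2uq}\ \le\ 2^{O(m\log n+ws)-u^2/3}.$$

We have $m\log n=O(Kw\log n)=O(Ku_0^2)$. Since $u_0^4=w^{7/2}(\log n)^{1/2}$, we also have

$$ws=O\big(w+\sqrt K\,w^{7/2}(\log n)^{1/2}/u_0^2\big)=O(\sqrt K\,u_0^2).$$

On the other hand, $u^2\ge K^2u_0^2$. For large $K$ the probability is therefore at most $2^{-u_0^2}\le2^{-\log^2n}$. Summing over the at most $n$ values of $w$ completes the proof. ■

**Lemma 12** *For each fixed $\gamma$, Property 5 holds with probability going to 1.*

**Proof:** Part (a) follows from the law of large numbers.

For (b), consider the multiples of $1/\lceil B/\beta\rceil$. Call such a number $\lambda'$ *major* if more than $\kappa B$ integers $t\in[1,B]$ satisfy $\langle\lambda't\rangle\le2\beta$. If $\lambda'$ is not major, the probability that more than $\alpha n$ weights satisfy this inequality is at most $2^n\kappa^{\alpha n}=5^{-n}$. There are only $O(B)$ values of $\lambda'$ modulo 1. So with probability going to 1, every $\lambda$ as in (b) is within $\beta/B$ of a major $\lambda'$.

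Let $\lambda'$ be major. Two of its integers $t$ differ by some $1\le q\le2/\kappa$. Then $q$ divides $Q$, and $\eta=\langle\lambda'q\rangle\le4\beta$.

Suppose that $\eta>0$. Along each residue class of $t$ modulo $q$, the number $\lambda't$ moves around the unit circle in steps of length $\eta$. It visits the arc of radius $2\beta$ about 0 at most $\eta B/q+2$ times, and each visit lasts at most $8\beta/\eta$ terms. Hence

$$\kappa B<8\beta B+16q\beta/\eta.$$

As $\beta\le\kappa/16$, we get $\eta/q\le32\beta/(\kappa B)$. This also holds if $\eta=0$. Thus $\lambda$ is within $33\beta/(\kappa B)<1/(12QB)$ of a multiple of $1/q$. ■

## 4 Instances with the properties require nearly complete trees

From now on the instance is fixed and has the properties of Section 2. Call a node *closed* for $(W,k)$ if $P_{W,k}$ contains no point with $a_Jx=b$.

A node that is not closed has bound $r$, and $r\ge\mathrm{opt}+1$ by Property 1. Every leaf of a tree as in Definition 2 is therefore closed. A node obtained from a closed node by fixing more variables is closed too.

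Sections 4.1 and 4.2 prove Theorem 3. Sections 4.3 and 4.4 prove Theorem 5.

### 4.1 Closed nodes have isolating vectors

Many cuts may cooperate to close a node. The following lemma compresses them into a single vector with only slightly larger coefficients.

**Lemma 13** *Suppose that a node with $m\ge1$ free variables is closed for $(W,0)$ and that $T_\ell\neq\emptyset$. Then some $c$ with $\|c\|_\infty\le2m^2W$ isolates $T_\ell$.*

**Proof:** Write $\Delta=\Delta_\ell$. Let $R$ be the polytope defined by the $W$-cuts alone. These include the bounds $0\le x_i\le1$, and $R$ contains $S$.

If $R$ had a point with $a_Jx\ge b$, the segment joining it to a point of $S$ would contain a point of $P_{W,0}$ with $a_Jx=b$. So $\max_Ra_Jx=b-g$ for some $g>0$. Since $T_\ell\subseteq R$, we have $g<\Delta$.

We may give each cut its strongest right-hand side, which is an integer. A basic optimal dual solution then provides cuts $c^ix\le d_i$ and multipliers $\lambda_i\ge0$, for $1\le i\le m$, such that for all $x$

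$$b-a_Jx=g+\sum_{i=1}^m\lambda_is_i(x),\qquad s_i(x)=d_i-c^ix .$$

Each $s_i$ is a nonnegative integer on $S$. Truncate the multipliers by setting

$$\mu_i=\min\{1,\lambda_i/(4\Delta)\},\qquad \sigma(x)=\sum_i\mu_is_i(x).$$

On $T_\ell$ we have $0\le\sigma<1/4$. Conversely, suppose that $x\in S$ and $\sigma(x)<1$. Then $s_i(x)=0$ whenever $\mu_i=1$, and so

$$b-a_Jx=g+4\Delta\sigma(x)<5\Delta.$$

Obtain $c$ by rounding each entry of $2m\sum_i\mu_ic^i$ to a nearest integer. Then $\|c\|_\infty\le2m^2W$. For binary points $x$ and $x'$, the number $cx-cx'$ is within $m/2$ of $2m(\sigma(x')-\sigma(x))$. This gives (i). If $x\in S$, $x'\in T_\ell$, and $cx=cx'$, it gives $\sigma(x)\le\sigma(x')+1/4<1$, which proves (ii). ■

### 4.2 The smallest tree has about $2^n/W$ nodes

**Proof of Theorem 3:** For the lower bound, let $w=\lceil\log nW\rceil$ and take $u,\ell,m$ from (2). We show that every tree has at least $2^{n-w-6u}$ leaves, which implies the stated bound. This is trivial if $m>n$. Assume $m\le n$, so that $\ell\le n-3\log n$ by (4).

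Partition each leaf having at least $m$ free variables into nodes with exactly $m$ free variables. These nodes are closed and pairwise disjoint, so there are at most $2^{n-m}$ of them. By Lemma 13 and Property 4, each contains fewer than $2^{2u}/n^2$ points that are $\ell$-tight. Together they contain at most $2^{n-\ell}/n^2$ such points.

By Property 2, at least $2^{n-\ell}/(2n)$ of the $\ell$-tight points must therefore lie in leaves with fewer than $m$ free variables. By Property 3, each of these leaves contains at most $2^{2u+D_\ell}$ of them. Using (4), the number of leaves is at least

$$2^{n-m-D_\ell}/(2n)\ge2^{n-w-6u}.$$

For the upper bound, one cut per node suffices. Let $c_i=\lfloor Wa_i/B\rfloor$. At a node with $S\ne\emptyset$, add the $W$-cut $c_Jx\le\max_{y\in S}c_Jy$. Since $0\le a_i-Bc_i/W<B/W$, every point of the resulting relaxation satisfies

$$a_Jx\le\max_{y\in S}a_Jy+nB/W .$$

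Branch on an arbitrary free variable whenever the bound exceeds $\mathrm{opt}$. Every node on which we branch then contains a feasible point of value greater than $\mathrm{opt}-nB/W$.

Property 2 with $\ell=\lfloor n-3\log n\rfloor$ gives $r-\mathrm{opt}\le4n^32^{-n}B$. So each of these points satisfies

$$0\le r-ax<\eta B,\qquad \eta=4n^32^{-n}+n/W .$$

There are at most $2\eta n^22^n$ such points. This is trivial if $\eta\ge1$, and otherwise it follows from Property 2 with the largest $\ell$ such that $2^{-\ell}\ge\eta$.

Each point lies in at most $n$ internal nodes. The tree therefore has at most $1+4\eta n^32^n\le n^7(1+2^n/W)$ nodes. ■

### 4.3 Central points survive split cuts of low rank

Fix $0<\epsilon<1$ and use Property 5 with $\gamma=\epsilon^2/32$. Choose $\delta>0$ so that

$$\delta\le\beta\gamma^2/96\qquad\text{and}\qquad 2^{-2\delta}>(\cos\pi\beta)^\alpha .$$

Let $W\le2^{\delta n}$, $k\le\delta n$, and $\Delta=\lceil2^{-2\delta n}B\rceil$. We first show that any large set of items can fill a gap accurately.

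**Lemma 14** *If $|I|\ge2\alpha n$ and $t$ is an integer with $|t-A_I/2|\le B$, then some $x\in\{0,1\}^I$ satisfies $0\le t-a_Ix<\Delta$.*

**Proof:** We bound $h_1(t)$ in (3). The values of $\theta$ within $1/(12QB)$ of a nonzero multiple of $1/Q$ have total measure at most $1/B$, and $|\phi|\le Q$ there.

For every other $\theta$ contributing to $h_1$, Property 5(b) gives at least $\alpha n$ indices in $I$ with $\langle\theta a_i\rangle>\beta$. Also $\int|\phi|\le1+\ln B\le2n$. Hence

$$|h_1(t)|\le Q/B+2n(\cos\pi\beta)^{\alpha n}<\Delta/(24B\sqrt n).$$

By Lemma 8, $h(t)>0$. ■

An algorithm may leave free only items whose weights have a common divisor, and then exploit that divisor in a cut. We handle this by finding the divisor in advance. Call $J$ *regular with divisor $g$* if the following conditions hold:

- $g$ divides $Q$, and $|J|\ge\gamma n$;
- every weight in $J$ is a multiple of $g$ and is at least $\gamma B$;
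- if fewer than $|J|/4$ indices of $J$ have $\langle\lambda a_i\rangle>\beta$, then $\lambda$ is within $1/(12B)$ of a multiple of $1/g$.

**Lemma 15** *Every set of at least $\epsilon n/2$ indices contains a regular set.*

**Proof:** Discard the weights less than $\gamma B$. At least $\epsilon n/4$ indices remain. For a divisor $g$ of $Q$, let $J_g$ consist of the remaining indices whose weights are multiples of $g$. Choose $g$ to maximize $\sqrt g\,|J_g|$, and put $J=J_g$. Then

$$\epsilon n/4\le\sqrt g\,|J|\le2n/\sqrt g.$$

So $\sqrt g\le8/\epsilon$, and $|J|\ge\epsilon^2n/32=\gamma n$.

Let $\lambda$ be as in the third condition. By Property 5(b), it is within $1/(12QB)$ of a reduced fraction whose denominator $q$ divides $Q$. If $q$ does not divide $a_i$, then $\langle\lambda a_i\rangle\ge11/(12Q)>\beta$. So more than three quarters of the weights in $J$ are multiples of $g'=\operatorname{lcm}(g,q)$. Since $\frac34\sqrt2>1$, the choice of $g$ rules out $g'\ge2g$. Thus $q$ divides $g$. ■

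**Lemma 16** *Consider a node $(J,b)$ for which $J$ is regular with divisor $g$, the capacity $b$ is a multiple of $g$, and $|b-A_J/2|\le A_J/12$. This node is not closed for $(W,k)$.*

**Proof:** Put $m=|J|$ and $\tau=8/(\beta\gamma m)$. Our choice of $\delta$ gives $k\tau\le1/12$ and $3k\le m/8$.

For $0\le j\le k$, call $x\in[0,1]^J$ *$j$-central* if $a_Jx=b$, at most $3j$ coordinates are integers, and all other coordinates are within $1/12+j\tau$ of $1/2$. The point with all coordinates equal to $b/A_J$ is 0-central. It therefore suffices to prove, by downward induction on $j$, that every $j$-central point lies in $P_{W,k-j}$.

Let $x$ be $j$-central, and let $J^*$ be its set of fractional coordinates. Then $|J^*|\ge7m/8$, and these coordinates lie in $[1/3,2/3]$. We will change only coordinates in $J^*$. A star denotes restriction to $J^*$.

For an integer vector $p$, choose $\lambda$ to minimize the $\ell_1$ norm of $\omega=p^*-\lambda a^*$. By linear programming duality, there is a vector $v$ supported on $J^*$ with

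$$a^*v=0,\qquad\|v\|_\infty\le1,\qquad p^*v=\omega v=\|\omega\|_1. \tag{5}$$

If $\|\omega\|_1<\beta m/8$, then fewer than $m/8+m/8$ indices of $J$ have $\langle\lambda a_i\rangle>\beta$. Regularity then gives

$$\lambda=\lambda_0+\theta,\qquad g\lambda_0\in\mathbb Z,\qquad|\theta|\le1/(12B). \tag{6}$$

*The case $j=k$.* Let $px\le d$ be a $W$-cut. We find $X\in S$ with $pX\ge px$. If $p^*=0$, set the coordinates in $J^*$ to zero. Assume now that $p^*\ne0$.

Since $\|\omega\|_1\le\|p^*\|_1\le nW$, we have $|\lambda|\le2nW/(\gamma B)$. We claim that $\|\omega\|_1\ge1/2$. Otherwise (6) holds, and $\lambda_0=0$ because $\lambda$ is so small. Every entry of $p^*$ then has absolute value less than $1/12+1/2$, contrary to $p^*\neq0$.

Let $I$ consist of the $\lceil\gamma m/100\rceil$ indices of $J^*$ with smallest $|\omega_i|$. Then $|I|\ge2\alpha n$ and $\|\omega_I\|_1\le\|\omega\|_1/50$. We construct $X$ in three steps.

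1. Start from $x+v/6$. Set the coordinates in $I$ to $1/2$. Restore the equation $a_Jx=b$ by adding one common amount to all coordinates in $J^*\setminus I$. This amount has absolute value at most $(|I|B/3)/(\gamma Bm/2)\le1/100$, so the point stays in the unit cube.

2. Maximize $\omega$ over the coordinates in $J^*\setminus I$, keeping them in $[0,1]$ and keeping their total weight unchanged. An optimal vertex has at most one fractional coordinate. Round it in the direction that does not decrease the value of $\omega$.

3. The capacity left for $I$ is now an integer within $B$ of $A_I/2$. Fill it using Lemma 14.

The resulting binary point satisfies $0\le b-a_JX<\Delta$ and

$$\omega(X-x)^*\ge\big(\tfrac16-\tfrac1{100}-\tfrac1{50}\big)\|\omega\|_1\ge\tfrac1{16}.$$

Therefore $pX-px\ge1/16-|\lambda|\Delta$. This is positive because $W\Delta/B\le2^{1-\delta n}$. So $x$ satisfies every $W$-cut.

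*The case $j<k$.* By induction, $P=P_{W,k-j-1}$ contains all $(j+1)$-central points, including $x$. Consider a split with $p_0<px<p_0+1$. We must write $x$ as a convex combination of points of $P$ outside this open strip.

If $\|\omega\|_1\ge\beta m/8$, use the two points $x\pm8v/(\beta m)$. They are $(j+1)$-central, and by (5) their values under $p$ differ from $px$ by at least 1.

Otherwise (6) holds. The vector $p'=p^*-\lambda_0a^*=\theta a^*+\omega$ is integral. Each of its nonzero entries requires $|\omega_i|\ge11/12$, so there are at most $m/4$ of them. Consider points $y$ that agree with $x$ outside $J^*$ and satisfy $a_Jy=b$. For these points, $py-p'y^*$ is a fixed integer, because $g$ divides $b$ and all weights in $J$.

Let $I$ consist of three indices from the support of $p'$, or of the whole support if it has at most three elements. For $z\in[0,1]^I$, define $x(z)$ by setting the coordinates in $I$ to $z$. Restore the equation by a common shift of the coordinates of $J^*$ outside the support. There are at least $m/2$ of these, so the shift has absolute value at most $6/(\gamma m)\le\tau$.

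The map $z\mapsto x(z)$ is affine, and $x(x_I)=x$. For binary $z$ the point $x(z)$ is $(j+1)$-central. Hence $x(z)\in P$ for every $z\in[0,1]^I$.

If $I$ is the whole support, then $px(z)$ is an integer for every binary $z$, and $x$ is a convex combination of these points. Otherwise $|I|=3$, and we take $z=x_I\pm\frac13\operatorname{sign}(p'_I)$. The two resulting points have midpoint $x$, and their values under $p$ differ from $px$ by at least 1. This completes the induction. ■

### 4.4 Split cuts of low rank do not change the exponent

**Proof of Theorem 5:** Let $\mathcal X$ be the set of $x\in\{0,1\}^n$ with $ax\equiv r\pmod Q$. Since $Q$ of the weights are congruent to 1, any setting of the other variables extends to a point of $\mathcal X$. So $|\mathcal X|\ge2^{n-Q}$.

Suppose that a tree as in Definition 2 has fewer than $2^{(1-\epsilon)n}$ leaves. The leaves with fewer than $\epsilon n/2$ free variables contain at most $2^{(1-\epsilon/2)n}$ points in all. For each other leaf, use Lemma 15 to choose a regular set $J$ of free variables, with divisor $g$.

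Let $x\in\mathcal X$ lie in such a leaf, and fix all variables outside $J$ as in $x$. The resulting node is closed. Its capacity

$$b=(r-ax)+a_Jx_J$$

is a multiple of $g$. By Lemma 16, $|b-A_J/2|>A_J/12\ge\gamma^2nB/12$. Therefore

$$|r-ax|>\gamma^2nB/24\qquad\text{or}\qquad|a_Jx_J-A_J/2|>\gamma^2nB/24 .$$

By Hoeffding's inequality, the first alternative holds for a $2^{-\Omega(n)}$ fraction of the cube. The second holds for a $2^{-\Omega(n)}$ fraction of each leaf. It follows that $|\mathcal X|\le2^{n-\Omega(n)}$, a contradiction since $Q$ is constant. ■

## 5 Conclusions

On Chvátal's instances, simple lifted cover inequalities save at most a polynomial factor over complete enumeration when one branches on variables. The obstacle is the size of their coefficients. A cut with coefficients at most $W$ resolves the weights to about one part in $W$, and Theorem 3 shows that combining any number of such cuts does essentially no better. Split cuts avoid the limit on coefficients, but they cannot lower the exponent from 1 unless their rank is linear in $n$ or they are combined with $W$-cuts for exponentially large $W$.

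Two questions remain. For superpolynomial $W$, the bounds in Theorem 3 differ by a factor $W^{o(1)}$, and we do not know whether a polynomial in $n$ would suffice. Our lower bounds also depend on branching on single variables, and Theorem 5 depends on the limit on rank. Whether these instances need $2^{\Omega(n)}$ nodes under branching on arbitrary split disjunctions is not settled here.
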